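# Limits of Volatility Reduction by Monotone Decision Noise in the Tabula Rasa Batch Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far decision noise can lower the volatility $\sigma^2$ of the batch minority game in the regime $\alpha<\alpha_c\approx0.3374$. We assume two strategies per agent, a *tabula rasa* start, and noise that is assigned without knowledge of the strategies. The noise must also be monotone: a strategy does not become less likely to be played as its lead grows. For $N\to\infty$ we prove lower bounds valid at all times and all noise strengths, and we construct populations that match them for small $\alpha$. As $\alpha\to0$, the largest attainable value of $\frac12-\sigma^2$ is asymptotic to (i) $\pi\alpha/4$ for homogeneous noise with a concave response, which includes the usual noise types, (ii) $\frac12\sqrt{\alpha/\ln(1/\alpha)}$ for general homogeneous noise, and (iii) $\sqrt{\pi\alpha/8}$ for inhomogeneous noise. In the limit of strong additive noise we find the exact optimum for every $\alpha<\alpha_c$. It is approached with just two temperatures, the colder group having precisely its critical size.

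## I. Introduction

The minority game [1] describes $N$ traders who each try to take the less popular side of a market, using public information that takes $p=\alpha N$ values. Their collective performance is measured by the volatility $\sigma^2$, which equals one for random trading. At $\alpha_c\approx 0.3374$ there is a transition [2], below which the outcome depends on the initial conditions. For small $\alpha$, deterministic agents who start without preferences do far worse than random, whereas strongly biased agents can do much better [3]. Cavagna, Garrahan, Giardina and Sherrington [4] discovered that noise in the agents' decisions can repair much of the damage.

Coolen, Heimel and Sherrington [5] allowed each agent an individual noise strength, and solved the statics of the resulting batch game in its ergodic phase. In the non-ergodic phase they followed the first time steps and found that noise damps the oscillations. Their formalism admits any distribution of noise strengths. This raises the question of which distribution is best, and how good it is.

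Several studies bear on this question. Marsili and Challet [6] noted that the scores remain in a $p$-dimensional subspace, and treated the non-ergodic phase for a small common learning rate. Mixtures of ordinary agents with noise traders or thermal agents were considered in [7,8], and the theory of [5] was extended to mixed trading frequencies in [9]. Mosetti, Challet and Zhang [10] analysed heterogeneous learning rates for $p=1$, and observed numerically that a mixture of two updating frequencies has an optimal composition. To our knowledge, no earlier work bounds the volatility over all noise distributions or identifies an optimal one.

Here we do so for a *tabula rasa* start and for monotone noise assigned independently of the strategies. We show that for small $\alpha$ such noise can bring $\sigma^2$ only slightly below $1/2$, and we determine by how much. An inhomogeneous population gains an amount of order $\sqrt\alpha$, which no homogeneous one can match. For strong additive noise we obtain the optimum at every $\alpha<\alpha_c$. It is governed by the equations that arose in [5] as the transition line for bimodal *multiplicative* noise. All results are proved for binary strategies, and none relies on the generating functional calculation.

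## II. Model Definitions

Agent $i$ has two strategies $R_{i1},R_{i2}\in\{-1,1\}^p$, with all entries independent and uniform. Let $X$ be the $p\times N$ matrix with columns $X_i$, where

$$X_i=\frac{R_{i1}-R_{i2}}{\sqrt{2N}},\qquad \omega=\sum_i\frac{R_{i1}+R_{i2}}{\sqrt{2N}}.$$

If $s_i(t)=\pm1$ labels the strategy used at time $t$, the vector of total bids is $A(t)=[\omega+Xs(t)]/\sqrt2$. The batch dynamics of [5], started *tabula rasa*, is

$$q(t+1)=q(t)-X^{T}[\omega+Xs(t)],\qquad q(0)=0. \tag{1}$$

Given the past, the $s_i(t)$ are independent, with means $m_i=g_i(q_i(t))$.

We call the noise *monotone* if each response $g_i:\mathbb R\to[-1,1]$ is odd and non-decreasing. The $g_i$ may depend on $N$ and $\alpha$, but not on the strategies. We assume this throughout, together with $0<\alpha<\alpha_c$. It covers additive noise, $s_i=\mathrm{sgn}[q_i+T_iz_i]$, and multiplicative noise, $s_i=\mathrm{sgn}[q_i]\,\mathrm{sgn}[1+T_iz_i]$, for any symmetric distribution $P(z)$ and any $T_i\in[0,\infty]$.

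The noise is *homogeneous* if all $g_i$ equal one function $g$. It is *homogeneous concave* if, in addition, $g$ is concave on $(0,\infty)$. With a common temperature, multiplicative noise is of this kind, and so is additive noise with unimodal $P$.

The volatility and its time average are

$$\sigma_t^2=\frac1p\,\mathbb E_z|A(t)|_2^2,\qquad \bar\sigma_\tau^2=\frac1\tau\sum_{t<\tau}\sigma_t^2,$$

where $\mathbb E_z$ averages over the decision noise. In [5] the square of the mean bid is subtracted. Reversing all strategy entries with a given information index $\mu$ reverses $A^\mu$ and leaves (1) unchanged. That term therefore has disorder average $O(1/N)$, uniformly in $t$, and we omit it.

We abbreviate "with probability tending to one as $N\to\infty$" to w.h.p. A number is *attainable* in a class of noise if, for some noise in the class and some fixed $\tau_0$, it is w.h.p. an upper bound on $\bar\sigma_\tau^2$ for all $\tau\ge\tau_0$. Let $\sigma^2_{\rm con}\ge\sigma^2_{\rm hom}\ge\sigma^2_{\rm inh}$ be the infima of the attainable numbers for homogeneous concave, homogeneous and general monotone noise. Our lower bounds will hold for all $t$ simultaneously, so the order of the limits $N\to\infty$ and $\tau\to\infty$ does not affect the results.

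To state these, put

$$\Theta(x)=\mathrm{erf}\,x-1+\frac{e^{-x^2}}{x\sqrt\pi}.$$

This function decreases strictly from $\infty$ to $0$ on $x>0$. Hence the equations

$$\alpha=\rho_c\,\mathrm{erf}\,x_*,\qquad 1=\rho_c\,\Theta(x_*),\qquad c_*=\frac{\alpha}{2x_*^2}-1 \tag{2}$$

determine $x_*$, $\rho_c$ and $c_*$ as functions of $\alpha$. The fraction $\rho_c$ increases with $\alpha$, and $\alpha_c$ is the point where it reaches one. With $\rho_c=1-\epsilon$, the first two equations are the transition line of [5] for a fraction $\epsilon$ of infinitely noisy agents.

**Results for arbitrary noise strength.** For every $\alpha<\alpha_c$,

$$\tfrac12\Big(1-\rho_c-\tfrac9{25}\rho_c^2\Big)\ \le\ \sigma^2_{\rm inh}\ \le\ \tfrac12(1-c_*). \tag{3}$$

As $\alpha\to0$,

$$\tfrac12-\sigma^2_{\rm con}=\frac{\pi\alpha}4+O(\alpha^{3/2}), \tag{4}$$

$$\tfrac12-\sigma^2_{\rm hom}\sim\frac12\sqrt{\frac{\alpha}{\ln(1/\alpha)}}, \tag{5}$$

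$$\tfrac12-\sigma^2_{\rm inh}=\sqrt{\frac{\pi\alpha}8}+O(\alpha). \tag{6}$$

**Result for strong noise.** Suppose that, with constants $L\le1$ and $B$ independent of $N$,

$$g_i\text{ is }L\text{-Lipschitz},\qquad \int_0^\infty[1-g_i(q)]\,dq\le B\qquad\text{for all }i. \tag{7}$$

Then, for all $\tau\ge\tau_0(\alpha,B)$,

$$\bar\sigma^2_\tau\ \ge\ \tfrac12(1-c_*)-\sqrt{5L}-o(1). \tag{8}$$

Additive noise with a bounded density $P$ of unit variance satisfies (7), with $L=2\sup P/T_{\min}$ and $B=T_{\max}$. The upper bound in (3) is approached by such noise with two temperatures and $T_{\min}\to\infty$. So $\frac12(1-c_*)$ is the exact optimum for strong additive noise.

Here and below, $o(1)$ tends to zero in probability as $N\to\infty$ at fixed $\alpha$, uniformly in time and in the state of the game. We write $\langle a\rangle=N^{-1}\sum_ia_i$. The symbols $\eta,\eta_i$ denote independent standard Gaussian variables, $\varphi$ is their density, and $\mathrm{cl}(a)$ is the point of $[-1,1]$ nearest to $a$.

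## III. Geometric Analysis

By (1), $q(t)=-X^Tv(t)$, where $v(t)=\sum_{t'<t}[\omega+Xs(t')]$. To any $v\in\mathbb R^p$ we associate $q=-X^Tv$, the means $m_i=g_i(q_i)$, and

$$c=\langle m^2\rangle,\qquad d=|\omega+Xm|_2/\sqrt p .$$

Standard estimates give $\|X\|\le2$ w.h.p., $|\omega|_2^2/N=\alpha+o(1)$, and $|X_i|_2^2=\alpha+o(1)$ uniformly in $i$. Averaging over $s(t)$ at fixed $q(t)$ therefore gives

$$2\sigma_t^2=\mathbb E_z\,[\,1-c+d^2\,]+o(1). \tag{9}$$

For a lower bound it suffices to control $1-c+d^2$ for all $v$. At $v=0$ it is at least one. Otherwise put $y=v/|v|_2$ and $u=u(y)=\sqrt N X^Ty$. Since $m_iu_i\le0$, projecting $\omega+Xm$ on $-y$ gives

$$\sqrt\alpha\,d\ \ge\ \langle|m||u|\rangle-\omega\cdot y/\sqrt N. \tag{10}$$

Thus decisive agents lower the term $1-c$, but they all push in the direction $-y$, and too many of them will overshoot.

The critical number of such agents has a variational description. For $\kappa>0$ define

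$$b(\kappa)=\mathbb E\max_{|w|\le1}\Big[\eta w-\frac{w^2}{2\kappa}\Big],\qquad e(\kappa)=\mathbb E\,\mathrm{cl}(\kappa\eta)^2 .$$

The maximiser is $w=\mathrm{cl}(\kappa\eta)$. With $x=1/(\sqrt2\kappa)$, Gaussian integration gives

$$\mathbb E[\eta\,\mathrm{cl}(\kappa\eta)]=\kappa\,\mathrm{erf}\,x,\qquad \kappa^2\mathrm{erf}\,x-e=\Theta(x), \tag{11}$$

together with $b=\kappa\,\mathrm{erf}\,x-e/2\kappa$ and $b'=e/2\kappa^2$.

The ratio $(\alpha\kappa+1/\kappa)/2b(\kappa)$ diverges at both ends of $(0,\infty)$. At a stationary point with value $\rho$ one has $\alpha\kappa^2=1+\rho e$, hence $\alpha=\rho\,\mathrm{erf}\,x$ and $1=\rho\,\Theta(x)$. Therefore

$$\tfrac12(\alpha\kappa+1/\kappa)\ \ge\ \rho_c\,b(\kappa), \tag{12}$$

with equality exactly at $\kappa_*=1/(\sqrt2x_*)$. Moreover $c_*=\alpha\kappa_*^2-1=\rho_ce(\kappa_*)$, which lies between $\rho_c-\alpha$ and $\rho_c$.

We have $\sqrt{2/\pi}-1/2\kappa\le b(\kappa)\le\sqrt{2/\pi}$, and the left side of (12) is at least $\sqrt\alpha$. Using (12) at $\kappa_*$ and at $\alpha^{-1/2}$ yields

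$$\rho_c=\sqrt{\pi\alpha/2}+O(\alpha),\qquad c_*=\sqrt{\pi\alpha/2}+O(\alpha). \tag{13}$$

The disorder enters through two estimates, which are proved in the Appendix.

**Overshoot estimate.** *Let $\lambda\in[0,1]^N$ be deterministic, with $\langle\lambda\rangle\ge\rho_c$. Then*

$$\min_{|y|_2=1}\Big\{\langle\lambda|u(y)|\rangle-\frac{\omega\cdot y}{\sqrt N}\Big\}\ \ge\ \frac56\sqrt\alpha\,\Big(\frac{\langle\lambda\rangle}{\rho_c}-1\Big)-o(1). \tag{14}$$

**Comparison estimate.** *Let $S\subset[-1,1]^N$ be non-empty and compact, let $\psi$ be continuous and bounded uniformly in $N$, both deterministic, and fix $K,\gamma>0$. Put*

$$\begin{aligned}V&=\min_{m\in S}\Big\{\psi(m)+\frac\gamma{2N}|K\omega+Xm|_2^2\Big\},\\ V'&=\min_{m\in S}\Big\{\psi(m)+\frac\gamma2\Big(\sqrt{\alpha(K^2+\langle m^2\rangle)}-\langle\eta m\rangle\Big)_+^2\Big\}.\end{aligned} \tag{15}$$

*For deterministic $a_N$, if $V'\ge a_N-o(1)$ then $V\ge a_N-o(1)$. If $S$ and $\psi$ are convex and $V'\le a_N+o(1)$, then $V\le a_N+o(1)$.*

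We write $\delta_\alpha=\frac56\sqrt\alpha\,(1/\rho_c-1)>0$ for the bound in (14) when all $\lambda_i=1$.

## IV. Lower Bounds for Arbitrary Noise Strength

We cannot insert $\lambda_i=|m_i|$ in (14), because $m$ depends on the disorder. Monotonicity is what allows us to get around this.

### A. Homogeneous Concave Decision Noise

We claim that

$$\langle|m||q|\rangle\ge\lambda\langle|q|\rangle,\qquad\lambda=\sqrt c. \tag{16}$$

This is clear if $g(0^+)\ge\lambda$. Otherwise, by continuity, $g(\theta)=\lambda$ for some $\theta>0$. Monotonicity and concavity place $|m_i|$ between $\lambda$ and $\lambda|q_i|/\theta$, so

$$(|m_i|-\lambda)\,\big(2\lambda|q_i|/\theta-|m_i|-\lambda\big)\ge0 .$$

Averaging gives $(2\lambda/\theta)\langle(|m|-\lambda)|q|\rangle\ge c-\lambda^2=0$, which is (16).

Since $|u_i|$ is proportional to $|q_i|$, (16) also holds with $u$ in place of $q$. Apply (14) to a finite grid of constant vectors, round $\lambda$ down to the grid, and let the mesh go to zero. With (10), this gives $d\ge\frac56(\lambda/\rho_c-1)_+-o(1)$ for all $v$. For $\rho_c<5/6$, minimising $1-\lambda^2+d^2$ over $\lambda$ yields

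$$2\sigma_t^2\ \ge\ 1-\frac{\rho_c^2}{1-\frac{36}{25}\rho_c^2}-o(1). \tag{17}$$

By (13), this is the lower bound on $\sigma^2_{\rm con}$ in (4).

### B. General Homogeneous Decision Noise

Let $\alpha$ be small. Put $\ell=\ln(1/\alpha)$ and $r=\ell\sqrt\alpha$, and define $a$ by $\Pr(|\eta|>a)=r$. Then $a\sim\sqrt\ell$ as $\alpha\to0$. Let $I$ index the $\lfloor rN\rfloor$ largest of the $|u_i|$, and set

$$M=\langle|m||u|\rangle,\qquad U_1=\langle|u|\rangle,\qquad U=\frac1N\sum_{i\in I}|u_i| .$$

By homogeneity, the $|m_i|$ are ordered like the $|u_i|$. Hence $|m_i|\le M/U$ outside $I$. Chebyshev's sum inequality gives $\langle|m|\rangle\le M/U_1$ and $N^{-1}\sum_I|m_i|\le rM/U$. Splitting $c$ into the parts from $I$ and its complement, we get

$$c\ \le\ \frac{rM}{U}\Big(1+\frac{M}{rU_1}\Big). \tag{18}$$

Applying (14) to $\pm y$ gives $U_1\ge\delta_\alpha-o(1)$, and $\delta_\alpha\to\frac56\sqrt{2/\pi}>\frac12$ as $\alpha\to0$. So w.h.p. $U_1\ge\frac12$ and $U\ge r/2$ for all $y$.

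For a second bound on $U$, use (15) with $\psi=0$, $K=a\ell-1$ and

$$S=\Big\{w\in[-1,1]^N:\ \sum_i|w_i|\le\lfloor rN\rfloor\Big\}.$$

Take $w_i=\mathrm{sgn}\,\eta_i$ on the $\lfloor rN\rfloor$ largest $|\eta_i|$, and zero elsewhere. Then

$$\langle\eta w\rangle\to2\varphi(a)\ge ar=\sqrt\alpha\,(K+1),$$

so $V'=o(1)$. Hence some $w\in S$ has $|K\omega+Xw|_2=o(\sqrt N)$, and for every unit $y$

$$U\ge-\langle wu\rangle=K\,\omega\cdot y/\sqrt N-o(1).$$

We may assume $d\le1$, since otherwise $1-c+d^2\ge1$. By (10), $M\le\sqrt\alpha\,d+\omega\cdot y/\sqrt N$. Therefore

$$\frac{M}{rU_1}\le\frac4\ell+o(1),\qquad \frac{rM}U\le2\sqrt\alpha\,d+\frac rK+o(1).$$

Inserting these in (18) and minimising over $d$ gives

$$2\sigma_t^2\ \ge\ 1-\Big(1+\frac4\ell\Big)\frac{\sqrt\alpha}{a-1/\ell}-\Big(1+\frac4\ell\Big)^2\alpha-o(1). \tag{19}$$

This is the lower bound on $\sigma^2_{\rm hom}$ in (5).

### C. Inhomogeneous Decision Noise

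Consider the deterministic family of vectors

$$\lambda_i=(1-\vartheta)\,g_i(\theta^-)+\vartheta\,g_i(\theta^+),\qquad\theta\ge0,\quad 0\le\vartheta\le1,$$

where $g_i(0^-)$ is read as zero. The family is totally ordered componentwise. Its means $\langle\lambda\rangle$ fill an interval that contains zero and every $\langle g(\theta)\rangle$ with $\theta\ge0$.

Given $v$, choose the member whose mean is $\rho=\langle|m|\rangle$. By monotonicity, $(|m_i|-\lambda_i)(|q_i|-\theta)\ge0$ for every $i$. On averaging, the terms containing $\theta$ cancel, so

$$\langle|m||u|\rangle\ge\langle\lambda|u|\rangle .$$

Apply (14) to those members whose means are $\rho_c,\rho_c+\delta,\rho_c+2\delta,\dots$. There are at most $1+1/\delta$ of them. Because the family is ordered, we may round $\rho$ down to this grid and then let $\delta\to0$. With (10) we obtain, for all $v$,

$$d\ge\tfrac56(\rho/\rho_c-1)_+-o(1).$$

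Since $c\le\rho$, equation (9) gives

$$2\sigma_t^2\ \ge\ \min_\rho\Big\{1-\rho+\frac{25}{36}\Big(\frac\rho{\rho_c}-1\Big)_+^2\Big\}-o(1)\ \ge\ 1-\rho_c-\frac9{25}\rho_c^2-o(1). \tag{20}$$

This is the lower bound in (3).

## V. Stationary Volatility for Strong Noise

We now assume (7). Let $\Psi_i(q)=\int_0^qg_i$, and let $\Phi_i(m)=\sup_q[qm-\Psi_i(q)]$ be its Legendre transform. On $[-1,1]$ the function $\Phi_i$ is even, continuous and $(1/L)$-strongly convex, with $0=\Phi_i(0)\le\Phi_i\le B$. Outside $[-1,1]$ it is infinite.

### A. Approach to a Fixed Point

Consider $F(v)=\sum_i\Psi_i((X^Tv)_i)-\omega\cdot v$, whose gradient is $-(\omega+Xm)$. Since $\Psi_i(q)\ge|q|-B$, estimate (14) gives w.h.p.

$$F(v)\ge\tfrac12\delta_\alpha\sqrt N\,|v|_2-BN .$$

As $F(0)=0$, there is a minimiser $v^\circ$ with $|v^\circ|_2\le C_0\sqrt N$, where $C_0=2B/\delta_\alpha$. The associated $q^\circ$ and $m^\circ$ satisfy $\omega+Xm^\circ=0$.

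The dynamics is a stochastic gradient descent on $F$, and the usual estimate applies. The mean increment of $v$ is $X(m-m^\circ)$, and

$$(v-v^\circ)\cdot X(m-m^\circ)=-(q-q^\circ)\cdot(m-m^\circ)\le-|m-m^\circ|_2^2/L .$$

Also $|\omega+Xs|_2^2\le9N$. Thus

$$\mathbb E_z|v(t+1)-v^\circ|_2^2\le\mathbb E_z|v(t)-v^\circ|_2^2-\frac2L\,\mathbb E_z|m(t)-m^\circ|_2^2+9N .$$

Summing over $t<\tau$ with $\tau\ge C_0^2$ shows that the time average of $\mathbb E_z\langle(m-m^\circ)^2\rangle$ is at most $5L$. The time averages of $\mathbb E_zd^2$ and $\mathbb E_z|c-\langle m^{\circ2}\rangle|$ are then at most $20L/\alpha$ and $2\sqrt{5L}$. By (9),

$$-\sqrt{5L}-o(1)\ \le\ \bar\sigma^2_\tau-\tfrac12\big(1-\langle m^{\circ2}\rangle\big)\ \le\ \sqrt{5L}+\frac{10L}\alpha+o(1). \tag{21}$$

### B. The Single-Agent Problem

To find $\langle m^{\circ2}\rangle$ we follow the method of [12]. For functions $f_i(\eta)$ with values in $[-1,1]$, write $\langle\!\langle\cdot\rangle\!\rangle=N^{-1}\sum_i\mathbb E$, and consider the problem

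$$\text{minimise }\langle\!\langle\Phi(f)\rangle\!\rangle\quad\text{subject to}\quad\Gamma[f]:=\sqrt{\alpha(1+\langle\!\langle f^2\rangle\!\rangle)}-\langle\!\langle\eta f\rangle\!\rangle\le0 . \tag{22}$$

This is a strongly convex problem on a closed convex set. By (2) and (11), the choice $f_i=\mathrm{cl}(\kappa_*\eta)$ has

$$\Gamma\le\alpha\kappa_*\big(\rho_c^{-1/2}-\rho_c^{-1}\big)<0 .$$

So there is a unique minimiser $f$, with a Lagrange multiplier $\nu\ge0$ that is bounded uniformly in $N$. We have $\nu>0$, because the unconstrained minimiser $f=0$ is infeasible. Hence $\Gamma[f]=0$.

Let $\Phi_{\min}$ be the minimum value, and put $c_f=\langle\!\langle f^2\rangle\!\rangle$ and $\kappa=\sqrt{(1+c_f)/\alpha}$. The optimality conditions read

$$\langle\!\langle\eta f\rangle\!\rangle=\alpha\kappa,\qquad\nu\,[\eta-f_i(\eta)/\kappa]\in\partial\Phi_i(f_i(\eta)). \tag{23}$$

The second says that $f_i(\eta)$ minimises $\Phi_i(m)+\frac{\nu}{2\kappa}(m-\kappa\eta)^2$. Consequently each $f_i$ is odd, non-decreasing and $\kappa$-Lipschitz.

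We now show that

$$\langle m^{\circ2}\rangle=c_f+o(1). \tag{24}$$

Use (15) with $K=1$ and $\psi(m)=\langle\Phi(m)\rangle$, and put $\hat m_i=f_i(\eta_i)$. By the law of large numbers, the expression minimised in $V'$ equals $\Phi_{\min}+o(1)$ at $\hat m$. So $V\le\Phi_{\min}+o(1)$ when $S$ is the whole cube.

Since $q_i^\circ\in\partial\Phi_i(m_i^\circ)$, every $m$ satisfies $\psi(m)\ge\psi(m^\circ)-v^\circ\cdot(\omega+Xm)/N$. Completing the square gives $V\ge\psi(m^\circ)-C_0^2/2\gamma$. Therefore

$$\psi(m^\circ)\le\Phi_{\min}+C_0^2/2\gamma+o(1). \tag{25}$$

Next we bound the expression in $V'$ from below. Use $\frac\gamma2a_+^2\ge\nu a-\nu^2/2\gamma$, and replace the convex function inside the bracket by its tangent at $\hat m$. By (23) and the strong convexity of the $\Phi_i$, the expression is at least

$$\Phi_{\min}+\langle(m-\hat m)^2\rangle/2L-\nu^2/2\gamma-o(1),$$

uniformly in $m$. Take $S$ to be the part of the cube where $|\langle m^2\rangle^{1/2}-c_f^{1/2}|\ge\delta$. On this set,

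$$V\ge\Phi_{\min}+\delta^2/2L-\nu^2/2\gamma-o(1).$$

If $m^\circ\in S$, then $\psi(m^\circ)\ge V$, which contradicts (25) for large fixed $\gamma$. This proves (24).

### C. The Best Possible Single-Agent Functions

By (21) and (24), the bound (8) follows once we show that $c_f\le c_*$. The key step is an inequality for a single agent.

*If $f:\mathbb R\to[-1,1]$ is odd, non-decreasing and $\kappa$-Lipschitz, then*

$$\mathbb Ef^2\le\chi\,\mathbb E[\eta f],\qquad\chi=\frac{e(\kappa)}{\kappa\,\mathrm{erf}\,x},\quad x=\frac1{\sqrt2\kappa}. \tag{26}$$

Equality holds for $f=0$ and, by (11), for $f=\mathrm{cl}(\kappa\eta)$.

To prove (26), let $Q(a)=\Pr(\eta>a)/\varphi(a)$. The classical bounds $a/(1+a^2)<Q(a)<1/a$ show that $Q$ decreases and $aQ(a)$ increases on $a>0$. For $0\le m<1$ let $a(m)=\inf\{a\ge0:f(a)>m\}$, which may be infinite. The Lipschitz condition means that $a(m)=m/\kappa+w(m)$, with $w$ non-negative and non-decreasing. Hence

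$$W(m)=\frac{\varphi(a(m))}{\varphi(m/\kappa)}=\exp\Big[-\frac{m\,w(m)}\kappa-\frac{w(m)^2}2\Big]$$

is non-increasing. Integrating over the level sets of $f$,

$$\begin{aligned}\mathbb Ef^2-\chi\,\mathbb E[\eta f]&=2\int_0^1\varphi(a(m))\,[\,2mQ(a(m))-\chi\,]\,dm\\ &\le2\int_0^1W(m)\,\varphi(m/\kappa)\,[\,2mQ(m/\kappa)-\chi\,]\,dm .\end{aligned}$$

With $W$ replaced by a constant, the last integral vanishes, since $W=1$ is the case $f=\mathrm{cl}(\kappa\eta)$. The bracket is increasing, so it changes sign once, from negative to positive, at some $m_0$. Replacing $W(m)$ by $W(m_0)$ can therefore only increase the integral. This proves (26).

Averaging (26) over the agents and using (23) gives $c_f\le\alpha e(\kappa)/\mathrm{erf}\,x$. By (11),

$$1=\alpha\kappa^2-c_f\ \ge\ \alpha\,\Theta(x)/\mathrm{erf}\,x .$$

Since $\Theta/\mathrm{erf}$ is strictly decreasing, $x\ge x_*$. Thus $\kappa\le\kappa_*$ and $c_f\le c_*$, which establishes (8).

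## VI. Optimal Populations

Each population below depends on a parameter $T\ge1$ and satisfies (7) with $L=O(1/T)$. We take $N\to\infty$ first and then $T\to\infty$, at fixed $\alpha$. By (21) and (24), we need only bound $c_f$ from below.

### A. Homogeneous Concave Decision Noise

For small $\alpha$, put $\lambda^2=\pi\alpha/(2-\pi\alpha)$ and

$$g(q)=\lambda\,\mathrm{cl}(q/T)+(1-\lambda)\,\mathrm{cl}(q/T^2).$$

This is additive noise with a unimodal density, and

$$\Phi(\lambda)\le T,\qquad \Phi(m)\ge\tfrac12T^2(|m|-\lambda)_+^2 .$$

The function $\lambda\,\mathrm{sgn}\,\eta$ is feasible in (22), because $\lambda\sqrt{2/\pi}=\sqrt{\alpha(1+\lambda^2)}$. The minimiser therefore has $\mathbb E(|f|-\lambda)_+^2\le2/T$.

Let $\Delta=(1-|f|/\lambda)_+$. The constraint gives

$$\sqrt\alpha\le\mathbb E|\eta f|\le\sqrt{\alpha(1+\lambda^2)}-\lambda\,\mathbb E[|\eta|\Delta]+\sqrt{2/T}.$$

For large $T$ it follows that $\mathbb E[|\eta|\Delta]=O(\alpha)$. Splitting at $|\eta|=\sqrt\alpha$ gives $\mathbb E\Delta=O(\sqrt\alpha)$. Thus

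$$c_f\ge\lambda^2(1-2\,\mathbb E\Delta)\ge\pi\alpha/2-O(\alpha^{3/2}),$$

which completes the proof of (4).

### B. General Homogeneous Decision Noise

Now let the agents ignore score differences below a threshold:

$$g(q)=\mathrm{sgn}(q)\min\{1,(|q|-T^2)_+/T\},\qquad\Phi(m)=T^2|m|+\tfrac12Tm^2 .$$

By (23), $f=0$ for $|\eta|\le a_0:=T^2/\nu$, and $|f|=1$ for $|\eta|\ge a_0(1+1/T)+1/\kappa$.

The constraint requires $2\varphi(a_0)\ge\sqrt\alpha$. So $a_0\le a_1$, where $a_1>0$ solves $2\varphi(a_1)=\sqrt\alpha$. Since $1/\kappa\le\sqrt\alpha$,

$$\liminf_{T\to\infty}c_f\ \ge\ \Pr(|\eta|>a_1+\sqrt\alpha).$$

As $\alpha\to0$ we have $a_1\sim\sqrt{\ln(1/\alpha)}$, and the right side is asymptotic to $\sqrt\alpha/a_1$. This completes the proof of (5).

### C. Inhomogeneous Decision Noise

Take additive noise with any bounded symmetric density $P$ of unit variance, for instance the Gaussian. Give $\lceil\rho_cN\rceil$ "cold" agents the temperature $T$, and the remaining "hot" agents the temperature $T^2$. Then $\Phi_i=T_i\Phi_0$, where

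$$m^2/2L_0\le\Phi_0(m)\le1,\qquad L_0=2\sup P .$$

By (2) and (11), it is feasible in (22) to assign $\mathrm{cl}(\kappa_*\eta)$ to the cold agents and zero to the hot ones. This costs at most $T$. At the minimiser, the hot agents therefore contribute at most $2L_0/T$ to $c_f$, and at most $\sqrt{2L_0/T}$ to $\langle\!\langle\eta f\rangle\!\rangle$. From (23) and the definition of $b$,

$$\frac12\Big(\alpha\kappa+\frac1\kappa\Big)=\Big\langle\!\!\Big\langle\eta f-\frac{f^2}{2\kappa}\Big\rangle\!\!\Big\rangle\ \le\ \Big(\rho_c+\frac1N\Big)b(\kappa)+\sqrt{\frac{2L_0}T}.$$

Now $\kappa$ lies in the compact interval $[\alpha^{-1/2},(2/\alpha)^{1/2}]$, and (12) is strict except at $\kappa_*$. Hence $\kappa\to\kappa_*$ and $c_f\to c_*$.

This proves the upper bound in (3), and shows that (8) is sharp. Combining (3) with (13) gives (6).

## VII. Discussion

For a *tabula rasa* start and monotone noise assigned independently of the strategies, we have determined to leading order in small $\alpha$ how far below $1/2$ the volatility can be pushed. The inhomogeneity introduced in [5] changes the order of this gain from $\alpha$, for the usual homogeneous noise types, to $\sqrt\alpha$. Two noise levels are enough. The cold group should be just large enough to cancel the bias $\omega$ by itself, while all other agents trade almost at random.

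The advantage is already visible at moderate $\alpha$. The table evaluates the bounds (3) and (17) on $\sigma^2$, with lower bounds rounded down and attainable values rounded up.

| $\alpha$ | $\rho_c$ | lower bound, all monotone noise | attainable with two temperatures | lower bound, homogeneous concave noise |
|---|---|---|---|---|
| 0.01 | 0.133 | 0.430 | 0.437 | 0.490 |
| 0.05 | 0.320 | 0.321 | 0.357 | 0.439 |
| 0.10 | 0.476 | 0.221 | 0.296 | 0.331 |

At each of these values, two Gaussian temperatures beat homogeneous Gaussian, logistic and multiplicative noise of every strength.

The bounds of Section IV use nothing about the dynamics except that $q$ stays in the range of $X^T$. They therefore also hold for the mean square bid of the *tabula rasa* on-line game with random information. They do not cover biased starts, for which much lower volatilities were found in [3].

One question remains open. For arbitrary noise strength, the two sides of (3) differ by $O(\alpha)$, and the lower one is uninformative close to $\alpha_c$. We have not determined whether monotone noise of moderate strength can improve on $\frac12(1-c_*)$ within this gap.

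## Appendix: Proof of the Disorder Estimates

### 1. Results Quoted

**(a)** *The Gaussian min-max theorem*, due to Gordon [11], with the convex converse of [12], which builds on work of Stojnic. Let the matrix $G$ and the vectors $h,h'$ have independent standard Gaussian entries. For compact sets $S_1,S_2$ and continuous $\psi$, put

$$\begin{aligned}Y&=\min_{x\in S_1}\max_{w\in S_2}\,[\,w\cdot Gx+\psi(x,w)\,],\\ Y'&=\min_{x\in S_1}\max_{w\in S_2}\,[\,|x|_2\,h\cdot w+|w|_2\,h'\cdot x+\psi(x,w)\,].\end{aligned}$$

Then $\Pr(Y<a)\le2\Pr(Y'\le a)$. If the sets are convex and $\psi$ is convex-concave, then also $\Pr(Y>a)\le2\Pr(Y'\ge a)$.

**(b)** *Concentration* [13, Theorem 8.6]. Suppose $Z(x')-Z(x)\le\sum_kc_k(x)\mathbf 1[x_k\ne x'_k]$, where $c_k\ge0$ and $\sum_kc_k(x)^2\le C$ for all $x$. For independent arguments, $\Pr(Z\le\mathbb EZ-\varepsilon)\le e^{-\varepsilon^2/2C}$.

**(c)** *The sharp Khintchine inequality* [14]. A linear combination $\zeta$ of independent uniform signs has $\mathbb E|\zeta|\ge(\mathbb E\zeta^2/2)^{1/2}$. By the central limit theorem, an independent centred Gaussian term may be included in $\zeta$.

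### 2. Decoupling and Universality

Given $X$, each $\omega^\mu$ is $\sqrt{2/N}$ times a sum of $n_\mu$ independent signs, where $n_\mu$ counts the zeros in row $\mu$ of $X$. Realise these signs as the beginning of an infinite sequence independent of $X$, and define $\tilde\omega^\mu$ from its first $\lfloor N/2\rfloor$ terms.

Then $\mathbb E(\omega^\mu-\tilde\omega^\mu)^2=O(N^{-1/2})$, so replacing $\omega$ by $\tilde\omega$ changes (14) and (15) by $o(1)$. Conditioning on $\tilde\omega$, we may thus treat $\omega$ as deterministic, with $|\omega|_2^2/N\to\alpha$ and $\sum_\mu(\omega^\mu)^4\le4p$.

Next let $J$ be a matrix with both dimensions at most $N$, and consider

$$Z(J)=\min_{x\in S}\Big\{\psi(x)+\frac1N\sum_j\ell_j(r_j)\Big\},\qquad r=\zeta+Jx .$$

Here $S$ lies in a cube of fixed side. Either $\ell_j(r)=\lambda_j|r|$ with $\lambda_j\in[0,1]$, or $\ell_j(r)=\gamma r^2/2$ with $\sum_j|\zeta_j|^3=O(N)$. We claim that $\mathbb EZ$ changes by $o(1)$, uniformly in these data, when independent entries distributed like those of $X$ are replaced by Gaussians of variance $1/N$. The argument is Lindeberg's, in the form used in [15].

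Round $x$ to a grid of mesh $\delta$, giving each grid point the infimum of $\psi$ over its cell. Replace $|r|$ by $\sqrt{r^2+\delta^2}$, and the minimum by $-(\beta N)^{-1}\ln\sum_xe^{-\beta N\{\cdots\}}$. Since $\mathbb E\|J\|^2=O(1)$, the expected error is $O(\delta+\beta^{-1}\ln(1/\delta))$.

For fixed $\delta$ and $\beta$, consider the third derivative of the smoothed quantity with respect to $J_{jk}$. In the first case it is $O(1/N)$. In the second it is at most $O(1/N)$ times the Gibbs average of $1+|r_j|^3$.

Deleting the factor $e^{-\beta\gamma r_j^2/2}$ from the Gibbs weight can only increase this average, because that factor decreases with $|r_j|$. The remaining weight does not involve row $j$. The expectation of the average is therefore $O(1+|\zeta_j|^3+|J_{jk}|^3)$ at any given value of $J_{jk}$.

Now replace the entries one at a time. The first two moments agree, so Taylor's theorem bounds the total change by $O(N^2\cdot N^{-3/2}\cdot N^{-1})$. Letting $N\to\infty$, then $\beta\to\infty$, then $\delta\to0$ proves the claim.

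### 3. The Comparison Estimate

Changing $X_{\mu i}$ by $\Delta$ raises $V$ by at most $(\gamma/N)(|r_\mu\Delta|+\Delta^2/2)$, where $r=K\omega+Xm$ at the minimiser. Since $|r|_2\le(K+\|X\|)\sqrt N$, the Efron–Stein inequality [13] gives $\mathrm{Var}\,V=O(1/N)$, for both the binary and the Gaussian model. By universality of the mean, we may take $X$ to be Gaussian.

Write

$$\frac\gamma{2N}|r|_2^2=\max_w\Big[\frac{w\cdot r}{\sqrt N}-\frac{|w|_2^2}{2\gamma}\Big].$$

We may restrict $w$ to a large fixed ball, which w.h.p. changes neither of the two problems in (a). In the auxiliary problem the maximum over $w$ equals

$$\frac\gamma2\Big(N^{-1/2}\big|K\omega+\langle m^2\rangle^{1/2}h\big|_2-\langle\eta m\rangle\Big)_+^2 .$$

The first term in the bracket is $\sqrt{\alpha(K^2+\langle m^2\rangle)}+o(1)$, uniformly in $m$. Both assertions now follow from (a).

### 4. The Overshoot Estimate

Let $D(y)$ be the expression minimised in (14). It is 3-Lipschitz when $\|X\|\le2$. Universality does not apply to the large coordinates of $y$, so we treat them separately.

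Fix $\delta>0$. For a unit vector $y$ let $I=\{\mu:|y_\mu|>(\delta N)^{-1/2}\}$, so that $|I|\le\delta N$. Split $y=y_0+y_1$, with $y_0$ supported on $I$ and $y_1$ on its complement. Move $y_0$ to a $\delta$-net of the unit ball of $\mathbb R^I$, and shrink $y_1$ until its length $s$ is a multiple of $\delta$. This changes $D$ by at most $6\delta$, and leaves $(|y_0|_2^2+s^2)^{1/2}\ge1-2\delta$.

For large $N$, at most $e^{k(\delta)N}$ triples $(I,y_0,s)$ arise, where $k(\delta)\to0$ as $\delta\to0$. For each of them, let $Z$ be the minimum of $D(y_0+y_1)$ over all $y_1$ that vanish on $I$, have length $s$, and have entries bounded by $(\delta N)^{-1/2}$.

The hypothesis of (b) holds with weights $2\sqrt2\,|y_\mu|/N$ for the entries $X_{\mu i}$, where $y$ is the minimiser. Their squares sum to at most $16/N$. Hence

$$\Pr(Z\le\mathbb EZ-\varepsilon)\le e^{-\varepsilon^2N/32}. \tag{A1}$$

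It remains to bound $\mathbb EZ$. By Hölder's inequality $|\omega\cdot y_0|/\sqrt N\le2\delta^{1/4}$, and we drop this term. Condition on $\zeta=u(y_0)$, and use universality, with $x=\sqrt Ny_1$, to make the rows outside $I$ Gaussian.

Write $\lambda_i|u_i|=\max_{|w_i|\le\lambda_i}w_iu_i$ and apply (a). The auxiliary value is

$$\min_{y_1}\max_w\Big\{\langle w(\zeta+s\eta)\rangle+\frac{y_1\cdot(\langle w^2\rangle^{1/2}h-\omega)}{\sqrt N}\Big\},$$

and by the Cauchy–Schwarz inequality this is at least

$$\max_w\Big\{\langle w(\zeta+s\eta)\rangle-s\sqrt{\alpha(1+\langle w^2\rangle)}\Big\}-o(1).$$

Put $b_*=b(\kappa_*)$. Equality in (12) and the arithmetic-geometric mean inequality give

$$\sqrt{\alpha(1+\langle w^2\rangle)}\le\rho_cb_*+\langle w^2\rangle/2\kappa_*. \tag{A2}$$

Define $H(a)=\max_{|w|\le1}[wa-sw^2/2\kappa_*]$. Choose $w_i$ to be $\lambda_i$ times the maximiser for $a=\zeta_i+s\eta_i$, and use $\lambda_i^2\le\lambda_i$. The variables $\zeta_i+s\eta_i$ are independent and identically distributed, with variance at most two. So, uniformly over the triples, the auxiliary value is at least

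$$\langle\lambda\rangle\bar H-s\rho_cb_*-o(1),\qquad\bar H=\mathbb EH(\zeta_1+s\eta_1). \tag{A3}$$

Jensen's inequality in $\zeta_1$ gives $\bar H\ge sb_*$. Hence (A3) is at least $(\langle\lambda\rangle-\rho_c)\bar H-o(1)$.

Also $H(a)\ge|a|-s/2\kappa_*$, so (c) gives $\bar H\ge1/\sqrt2-s/2\kappa_*-2\delta$. Since $\kappa_*^{-2}\le\alpha<0.34$,

$$b_*+\frac1{2\kappa_*}=\mathbb E|\eta|+\frac{\kappa_*}2\,\mathbb E\Big(\frac1{\kappa_*}-|\eta|\Big)_+^2\le\sqrt{\frac2\pi}\Big(1+\frac1{6\kappa_*^2}\Big)<0.845<\frac6{5\sqrt2}.$$

Use the first bound on $\bar H$ when $s\ge5/6$, and the second otherwise. In both cases $\bar H\ge\frac56b_*-2\delta$. Moreover $b_*\ge\sqrt\alpha/\rho_c$, by (A2) at $w=0$.

Because $Z\ge-2$, a lower bound in probability gives one in expectation. Therefore

$$\mathbb EZ\ \ge\ \frac56\sqrt\alpha\,\Big(\frac{\langle\lambda\rangle}{\rho_c}-1\Big)-O(\delta^{1/4})-o(1).$$

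Given $\varepsilon$, choose $\delta$ so small that $k(\delta)<\varepsilon^2/32$ and the errors in $\delta$ are below $\varepsilon$. A union bound over the triples in (A1) then proves (14).
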